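# The Efficiency of Generalized Nash Equilibria under Reserve Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players draw on common resources with no mechanism to divide them, the outcome is a generalized Nash equilibrium (GNE) of a shared-constraint game, and it can be arbitrarily inefficient. We determine, up to constant factors, how much efficiency can be secured by fixing one anonymous unit price for each of $m$ resources. Each utility depends only on the player's own bundle and is drawn independently from a known distribution. The worst GNE is played after the draw. For submodular utilities the best guarantee is a fraction $\Theta(1/\log\log m)$ of the expected optimal welfare, and for subadditive utilities it is $\Theta(1/\log m)$. Both rates hold for indivisible resources and for divisible resources with concave utilities. For unit-demand utilities over indivisible resources the guarantee is $\Theta(1/\log^* m)$. All three rates are also tight for static anonymous item prices when the order of arrival is chosen after the utilities are seen.

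## I. Introduction

In a shared-constraint resource allocation game, each player takes the bundle he likes best out of what the others leave. Kulkarni [1] showed that such a game can have a GNE of arbitrarily low efficiency even when every variational equilibrium (VE) is efficient. The reason is that a player who cares little for a resource may hold it, and nobody can dislodge him. As a remedy Kulkarni proposed a *reserve price*. For one resource and linear utilities, a price just below the largest marginal utility makes every GNE nearly efficient.

That remedy requires the administrator to know the largest marginal utility. We ask what reserve prices achieve when only the distributions of the utilities are known, and when there are several resources between which players can substitute.

Substitution creates a new difficulty. A player shut out of one resource turns to another, so the set of exhausted resources varies from one GNE to the next. A few low-value players may then be steered onto exactly the resources that a high-value player happens to want. The value of reserve prices depends on how far this steering can go.

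We settle the question for each class in the usual hierarchy of complement-free utilities. The table gives the largest fraction of the expected optimal welfare that fixed, anonymous, linear prices guarantee at the worst GNE, for independent utilities without externalities.

| Utilities | Resources | Guarantee |
|---|---|---|
| separable | divisible or indivisible | $1/2$ |
| unit-demand | indivisible | $\Theta(1/\log^* m)$ |
| gross substitutes | indivisible | $\Theta(1/\log\log m)$ |
| submodular | divisible or indivisible | $\Theta(1/\log\log m)$ |
| XOS | indivisible | $\Theta(1/\log m)$ |
| subadditive | divisible or indivisible | $\Theta(1/\log m)$ |

Here $\log^*$ is the iterated logarithm, and utilities over divisible resources are concave. The bounds do not depend on the number of players.

The main results are the submodular and unit-demand rows. For submodular utilities we discount a random half of the resources heavily. The discounted resources satiate flexible players, who then become hard to steer. For unit-demand utilities we use the fact that $n$ equilibria together exhaust only a logarithmic factor more resources than one allocation can.

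Every row except the one for gross substitutes is also proved for the model in which players arrive one at a time, in an order chosen after their utilities are seen. Feldman, Gravin and Lucier [5, Section 5] asked whether posted item prices retain a constant guarantee in that model. They do not, even for unit-demand players.

Section II sets up the model and Section III discusses earlier work. Section IV proves the guarantees, and Section V shows that they cannot be improved. Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

There are $N$ players and a set $\mathcal M=\{1,\dots,m\}$ of resources of unit capacity. A *bundle* is a vector in $X^m$, where $X=[0,1]$ in the divisible model and $X=\{0,1\}$ in the indivisible model. We write $y(S)=\sum_{j\in S}y_j$, and use $\circ,\wedge,\vee$ for the coordinatewise product, minimum and maximum.

For a tuple of bundles $x=(x_1,\dots,x_N)$, put $z=\sum_i x_i$ and $z^{-i}=z-x_i$. The shared constraint is $\mathbb C=\{x \mid z\le \mathbf 1\}$. Given reserve prices $\pi\in\mathbb R_+^m$, player $i$ solves

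$$
\mathrm A_i(x^{-i}):\qquad \max_{y\in X^m}\ U_i(y)-\pi\cdot y\quad\text{subject to}\quad y\le \mathbf 1-z^{-i}.
$$

The aggregate utility is $W(x)=\sum_iU_i(x_i)$, and $W^*=\max_{\mathbb C}W$. As in [1], payments are not counted as a loss of welfare.

**Assumption II.1.** The functions $U_1,\dots,U_N$ are independent, with finitely supported distributions, and $\omega:=\mathbb EW^*>0$. Each $U_i$ is nondecreasing and $U_i(0)=0$. In the divisible model it is also continuous and concave.

A utility is *separable* if it is a sum of functions of single coordinates. It is *subadditive* if $U(y+y')\le U(y)+U(y')$, and *submodular* if $U(y\vee y')+U(y\wedge y')\le U(y)+U(y')$. Under Assumption II.1, a submodular utility has *diminishing returns*: for $e\ge0$, the increment $U(y+e)-U(y)$ is nonincreasing in $y$. This follows by changing one coordinate at a time, and it implies subadditivity.

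In the indivisible model, a utility is *unit-demand* if it has the form $\max_jv_jy_j$, and *XOS* if it is a maximum of nonnegative linear functions. About *gross substitutes* we need only that this class contains the linear and unit-demand utilities and is contained in the submodular ones [11].

**Definition II.1.** A tuple $x\in\mathbb C$ is a *GNE* if each $x_i$ solves $\mathrm A_i(x^{-i})$. It is *sequential* if it arises when the players move in some order, each taking an optimal bundle from what remains.

Suppose that groups of players move in succession, and that each group plays a GNE on what remains. The result is a GNE of the whole game, because later moves only shrink the options of earlier players. In particular, sequential tuples are GNEs. The set of GNEs is therefore nonempty, and it is compact.

**Definition II.2.** The *efficiency guaranteed by reserve prices* for a class of utilities is

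$$
\rho_m=\inf\ \sup_{\pi\ge0}\ \frac1\omega\,\mathbb E\Big[\min_{x\in \mathrm{GNE}(\pi,U)}W(x)\Big].
$$

The infimum is over all $N$ and all distributions on the class that satisfy Assumption II.1. We define $\sigma_m$ in the same way, with the worst case taken over sequential tuples only.

Clearly $\rho_m\le\sigma_m$. At a GNE we have $U_i(x_i)\ge\pi\cdot x_i$. Moreover, for any bundles $y_i\le\mathbf 1-z^{-i}$,

$$
W(x)\ \ge\ \pi\cdot z+\sum_i\big(U_i(y_i)-\pi\cdot y_i\big).\tag{1}
$$

## III. Relation to past work

### A. Relation to the variational equilibrium and to mechanisms

Shared-constraint games go back to Rosen [2], and the case for the VE as a refinement of the GNE is made in [3]. For smooth concave utilities without externalities, the VE is a competitive equilibrium and is efficient [1]. Its multipliers, however, depend on the realized utilities. So do the prices of the proportional mechanism, whose efficiency is at least $3/4$ [4]. A reserve price is fixed beforehand and elicits no information.

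### B. Relation to posted prices

For one indivisible resource, the guarantee $1/2$ is the threshold prophet inequality [6], [7]. Theorem IV.1 is a direct adaptation of it.

Feldman, Gravin and Lucier [5] extended the factor $1/2$ to XOS utilities. Dütting, Kesselheim and Lucier [8] obtained $\Omega(1/\log\log m)$ for subadditive utilities, and a further improvement is reported in [17]. The proofs in [5], [8] need the resources available to a player to be independent of his own utility. At the worst GNE this independence fails.

An adversary who sees all utilities is called *almighty* in [9], where constant guarantees are proved for single-parameter problems. For our problem, the best guarantee we know how to obtain by earlier methods is logarithmic, by trying all price scales as in [10]. Theorem IV.3 is an argument of that kind.

Several tools are borrowed:

- Supporting weights computed from a resampled profile come from [5], and doubly exponential scales appear in [8].
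- The proof of Lemma IV.5 uses convolution with a linear function [13] and the idea of running a greedy algorithm on a random sample [12].
- The harmonic count in the proof of Lemma IV.6 is due to Asinowski, Keszegh and Miltzow [14], who used it for Pareto optimal matchings.
- Example V.2 counts decreasing paths as in [15], and Example V.3 uses the polynomial designs of [16].

## IV. Efficiency Guaranteed by Reserve Prices

Fix the distributions. For each $(\pi,U)$ fix a GNE $x$ of least aggregate utility, and put $A=\sup_\pi\mathbb EW(x)$. Then $\mathbb EW(x)\le A$ also holds when $\pi$ is random and independent of $U$.

### A. Separable and subadditive utilities

**Theorem IV.1.** For separable utilities, $\rho_m=\sigma_m=1/2$ in both models.

*Proof.* The game splits across resources, so take $m=1$. For all but countably many $\pi$, every possible $U_i$ has a unique unconstrained demand $d_i$. Let $u_i$ be its payoff.

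At a GNE, $x_i=\min\{d_i,1-z^{-i}\}$. Hence $z=\min\{1,\sum_kd_k\}$ and
$$z^{-i}\le\zeta_i:=\min\Big\{1,\sum_{k\ne i}d_k\Big\}\le z.$$
The bundle $(1-\zeta_i)d_i$ has payoff at least $(1-\zeta_i)u_i$, and $\zeta_i$ is independent of $u_i$. Since $\sum_iu_i\ge W^*-\pi$, inequality (1) gives
$$A\ge\pi\,\mathbb Ez+(1-\mathbb Ez)(\omega-\pi).$$
Now let $\pi\to\omega/2$.

For tightness, take two linear players. The first has slope $1$ and moves first. The second has slope $1/\varepsilon$ with probability $\varepsilon$, and slope $0$ otherwise. Every price yields expected welfare at most $1$, while $\omega=2-\varepsilon$. ∎

The next lemma disposes of rare, very large utilities.

**Lemma IV.2.** Let $u_k=\max_y\{U_k(y)-4\omega\,y(\mathcal M)\}$. Then $\mathbb E\sum_ku_k\le4A$.

*Proof.* Price every resource at $4\omega$. With probability at least $1/2$, independently of $U_k$, the optimal welfare of the players other than $k$ is at most $2\omega$. In that case $z^{-k}(\mathcal M)\le1/2$. So player $k$ can take half of his best bundle, or all of it in the indivisible model. His payoff is then at least $u_k/2$. ∎

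**Theorem IV.3.** For subadditive utilities, $\rho_m=\Omega(1/\log m)$ in both models.

*Proof.* Put $n=\lceil\log_2(64m^2)\rceil$ and $p_t=2^t\omega/(4m)$ for $0\le t\le n$. Fix $U$ and an optimal allocation $o$. Let $W_t$ and $z^t$ be the welfare and the load at the uniform price $p_t$. Define $\zeta^{-1}=\mathbf 1$ and $\zeta^t=\zeta^{t-1}\wedge z^t$.

The bundles $o_k\circ(\zeta^{t-1}-\zeta^t)$ are at most $\mathbf 1-z^t$. By (1), their total utility is at most $W_t+p_t\zeta^{t-1}(\mathcal M)$. This is at most $W_t+2W_{t-1}$ for $t\ge1$, and it equals $W_0+\omega/4$ for $t=0$.

If $W^*\le8m\omega$, then $z^n(\mathcal M)\le1/2$. The bundles $o_k\circ\zeta^n$ are then available at price $p_n$, so their total utility is at most $2W_n$. Subadditivity gives $W^*\le\omega/4+3\sum_tW_t$.

Otherwise $W^*\le2(W^*-4m\omega)\le2\sum_ku_k$. Taking expectations over both cases, we get $\omega\le\omega/4+(3n+11)A$. ∎

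### B. Submodular and unit-demand utilities

Let $U$ be submodular and let $o$ be a bundle. Add the coordinates of $o$ one at a time, and write the $j$th increment of $U$ as $a_jo_j$, with $a_j=0$ if $o_j=0$. Submodularity and concavity give

$$
U(o)=a\cdot o,\qquad U(y)\ge a\cdot y\quad\text{for all bundles }y\le o.\tag{2}
$$

For every profile fix an optimal allocation. In the unit-demand case, choose one that gives each player at most one resource.

Each player $k$ now draws his own independent copy of the other players' utilities. His *claim* $t_k$ is his bundle in the optimal allocation for $U_k$ together with this copy. Let $a_k$ be the corresponding weights from (2). The triples $(U_k,t_k,a_k)$ are independent, and $\mathbb E\sum_ka_k\cdot t_k=\omega$.

Let $b_j$ be the least integer power of two that is at least $\omega/m+\mathbb E\sum_ka_{kj}t_{kj}$. Then $b(\mathcal M)\le4\omega$. For an interval $I$, put

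$$
t^I_{kj}=t_{kj}\,1[a_{kj}/b_j\in I],\qquad V(I)=\mathbb E\sum_ka_k\cdot t_k^I .
$$

If $I\subseteq[R,\infty)$, then

$$
\mathbb E\sum_kt^I_{kj}\le1/R.\tag{3}
$$

If also $\pi\le Rb/2$, then for any $H\subseteq\mathcal M$,

$$
W(x)\ \ge\ \frac12\sum_k\sum_{j\in H}a_{kj}t^I_{kj}\,(1-z_j^{-k}).\tag{4}
$$

To see this, apply (1) and (2) to the restriction of $t^I_k\circ(\mathbf 1-z^{-k})$ to $H$.

**Lemma IV.4.** We have $V([0,\frac1{16}))\le\omega/4$ and $V([8m,\infty))\le8A$. For every $S>0$, we have $V([S,2S))\le4A$.

*Proof.* The first bound follows from $\mathbb E\sum_kt_{kj}\le1$. In the second range $a_{kj}\ge8\omega$, so $a_k\cdot t_k^I\le2u_k$ and Lemma IV.2 applies.

For the third bound, note that $V(I)$ can equally be computed from the optimal allocation of the true profile. Let $s_j\le1$ be the amount of resource $j$ allocated there with weight in $[Sb_j,2Sb_j)$. Set $\pi=Sb/2$, and let each player deviate to his part of these amounts, multiplied by $1-z_j$. By (1) and (2),
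$$W(x)\ge\sum_j\pi_j\big(z_j+(1-z_j)s_j\big)\ge\pi\cdot s.$$
The right side has expectation at least $V(I)/4$. ∎

One price vector thus secures any single dyadic range of weights. The next two lemmas show that it can secure a much longer range. Their proofs are in the Appendix.

**Lemma IV.5.** For submodular utilities and $R\ge4$,
$$V\big([R,R^{9/8})\big)\le4A+96\,\omega R^{-1/8}.$$

**Lemma IV.6.** For unit-demand utilities and $R$ above an absolute constant,
$$V\big([R,2^{R^{1/8}})\big)\le2A+O(\omega R^{-1/4}).$$

**Theorem IV.7.** For submodular utilities, $\rho_m=\Omega(1/\log\log m)$ in both models. For unit-demand utilities in the indivisible model, $\rho_m=\Omega(1/\log^*m)$.

*Proof.* Let $\psi(R)$ be $R^{9/8}$ or $2^{R^{1/8}}$ respectively, and put $R_{r+1}=\psi(R_r)$. Take $R_0$ to be a large constant power of two. Then $R_{r+1}\ge2R_r$, and the error terms of the relevant lemma sum to at most $\omega/4$.

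The sequence passes $8m$ after $n$ steps, where $n=O(\log\log m)$ or $n=O(\log^*m)$ respectively. The range $[\frac1{16},R_0)$ consists of a constant number of dyadic ranges. Summing over all ranges gives $\omega\le\omega/2+O(n+1)A$. ∎

## V. Worst Case Efficiency

We now construct games in which no prices do better. Each game has *principals*, who account for most of the optimal welfare, and *auxiliaries*, who obstruct them.

The auxiliaries always include one *scavenger* for each resource $j$, with utility $y_j$. The scavengers move first and take every resource of price at most $1$. A resource that has been taken is regarded as having price $\infty$.

### A. Submodular and unit-demand utilities

Let $Q>P\ge32$ be powers of two, and let $m$ be a multiple of $Q^2$. A *$(P,Q)$-level* is a set of principals and auxiliaries with independent utilities that has the following two properties.

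**(L1)** The utilities determine a set $T\subseteq\mathcal M$ with $\Pr(j\in T)=1/Q$ for all $j$. Every $T'\subseteq T$ can be allocated to the principals for utility at least $Q|T'|$.

**(L2)** Let $\pi\in(1,\infty]^m$. Depending on the utilities, one can choose a set of players containing all principals, and an integral GNE among those players, such that

$$
\mathbb E\Big[\sum_{\text{principals}}U_i(x_i)+\sum_{\text{auxiliaries}}U_i(\mathbf 1)\Big]\le\#\{j \mid P<\pi_j\le Q\}+\frac{5m}P.
$$

The level is *sequential* if that GNE can be chosen sequential. Within a level, we call resource $j$ *cheap* if $\pi_j\le P$.

**Lemma V.1.** Suppose that a class contains the scavengers and a $(P_{k-1},P_k)$-level on $m$ resources for each $k=1,\dots,K$. Then $\rho_m\le6/K$. If the levels are sequential, then $\sigma_m\le6/K$.

*Proof.* Take the levels independent. Give each resource to the highest level whose set $T$ contains it. Since $\sum_k1/P_k\le1/16$, this shows that $\omega\ge Km/2$.

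Given $\pi$, let the scavengers move, then the chosen players of each level in turn, and finally everyone else. Each level is independent of what the earlier ones leave, so (L2) applies to it. The intervals $(P_{k-1},P_k]$ are disjoint. Hence the expected welfare is at most $m+m+5m/16\le3m$. ∎

**Example V.1 (gross substitutes, $Q=P^4$).** Split $\mathcal M$ into districts of size $Q$, and each district into blocks of size $P^2$. Each block $B$ has an auxiliary with utility $2P\min\{1,y(B)\}$. Each district has a principal. He draws a uniform resource $j$ of the district and has utility $Qy_j+2P\,y(B\setminus\{j\})$, where $B$ is the block of $j$. The drawn resources form $T$.

Suppose $j$ is cheap. Give $j$ to the auxiliary of $B$, and give the principal all other resources of $B$ with price at most $2P$. Neither can improve. All remaining players move sequentially, as do all players of a district whose drawn resource is not cheap.

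The auxiliaries contribute $2m/P$ to (L2). The second terms of the principals' utilities contribute at most $2m/P$. A first term is collected only if $P<\pi_j\le Q$. So this is a level. □

In Example V.1 the principal's own holdings push the auxiliary onto $j$. This cannot happen when players move in turn. In the next two examples, other players do the pushing.

**Example V.2 (unit-demand, sequential, $Q=2^{P^5}$).** Split $\mathcal M$ into districts of size $Q$. Each district has a principal with utility $Qy_{j_0}$, where $j_0$ is uniform in the district. These resources form $T$.

Each district also has $Q/P^2$ auxiliaries. An auxiliary *lists* each resource of the district independently with probability $p=P^3/Q$. He obtains utility $2P$ if he holds at least one listed resource.

Order the cheap resources by price, breaking ties by index. Suppose that $j_0$ is cheap. We show that the auxiliaries can take $j_0$ with probability at least $1-3/P$.

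*An ideal tree.* Consider the following random tree with root $j_0$. A resource node $j$ has each auxiliary as a child independently with probability $p$. Each such child has each cheap resource preceding $j$ as a child, again independently with probability $p$.

Call a resource node *good* if it has a child all of whose children are good. By induction along the order, a resource node is bad with probability at most $P^{-4}$. Indeed, an auxiliary node has a bad child with probability at most $QpP^{-4}\le1/2$, and
$$(1-p/2)^{Q/P^2}\le e^{-P/2}\le P^{-4}.$$

Labels of resource nodes decrease along paths. So the expected number of resource nodes is at most
$$\sum_{r\ge0}\frac{Q^r}{r!}\Big(\frac{Qp^2}{P^2}\Big)^r=e^{P^4}.$$
Each has $P$ children on average. The tree therefore has more than $s=2P^2e^{P^4}$ nodes with probability at most $1/P$. The probability that it has at most $s$ nodes and a repeated label is at most $s^2p\le1/P$.

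*The actual lists.* Explore from $j_0$, processing the discovered resources in decreasing order. At resource $j$, reveal which undiscovered auxiliaries list $j$, and which resources preceding $j$ those auxiliaries list. No entry is revealed twice. So the exploration can be coupled to agree with the tree unless a label repeats.

With probability at least $1-3/P$, the root is good and all labels are distinct. Assign to the root a child all of whose children are good, and continue recursively from those children. Let the assigned auxiliaries move in increasing order of their resources. Each finds the preceding resources on his list gone, and so takes his own. The last one takes $j_0$.

The principals move next. In expectation they get at most $3m/P$ from cheap resources, and the auxiliaries contribute at most $2m/P$. So this is a sequential level. □

**Example V.3 (submodular, sequential, $Q=P^{22}$).** Let $\mathbb F$ be the field with $P^2$ elements. Split $\mathcal M$ into regions $T_f$ of size $u=m/Q$, indexed by the polynomials $f$ over $\mathbb F$ of degree at most $10$. Let $Z_f\subseteq\mathbb F^2$ be the graph of $f$. The players are as follows.

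- The principal draws a uniform polynomial $\theta$ and has utility $Q\,y(T_\theta)$. Thus $T=T_\theta$.
- Each resource $j$ has a *pawn*. With probability $P^{-2}$ he is *active* and has utility $2Py_j$. Otherwise his utility is zero.
- There is a *blocker* for each $c\in\{P+2,P+4,\dots,P+2P^4\}$ and each $n\in\{u,2u,\dots,P^4u\}$.

A blocker draws disjoint groups $G_v$, for $v\in\mathbb F^2$. Each resource independently joins $G_v$ with probability $P^4/Q$, and joins no group with the remaining probability. With $G=\bigcup_vG_v$, his utility is

$$
c\,y(G)+\sum_{v\in\mathbb F^2}\min\Big\{n,\ y(G_v)+\frac2P\sum_{f:\,v\in Z_f}y(T_f\setminus G)\Big\}.
$$

This function is concave and submodular. The pawns contribute $2m/P$ to (L2). The blockers contribute at most $P^8\cdot4P^{12}u=4m/P^2$. If fewer than $m/P$ resources are cheap, (L2) holds with the principal moving alone. So assume otherwise.

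*Choice of a blocker.* Choose $c$ so that at most $m/P^4$ prices lie in $[c,c+1]$. Let $\mu\in[P^3u,P^4u]$ be the expected number of resources in a group with price below $c$. Choose $n\in(\mu-2u,\mu-u]$. These choices depend only on $\pi$.

By Chebyshev's inequality, outside an event of probability at most $3P^8/u\le1/P$, every group of this blocker contains

- between $\mu-u$ and $\mu+u$ resources with price below $c$,
- at most $2u$ resources with price in $[c,c+1]$, and
- at least $7u$ cheap resources with an active pawn.

*The moves.* First the active pawns take their cheap resources in the groups $G_v$ with $v\in Z_\theta$. Then the blocker moves. In $G$, he takes everything available with price below $c$ and nothing with price above $c+1$.

For $v\notin Z_\theta$ this gives $y(G_v)\ge n$, so the $v$th minimum is saturated. For $v\in Z_\theta$ it gives $y(G_v)\le\mu-4u\le n-2u$.

Distinct graphs share at most $10$ points. For $f\ne\theta$, a unit of $T_f\setminus G$ is therefore worth at most $20/P<1$ to the blocker, and he takes none. The minima indexed by $Z_\theta$ then stay unsaturated. So each unit of $T_\theta\setminus G$ is worth $2P$ to him, and he takes all its cheap resources. His remaining problem is linear, so he has an integral optimum in the divisible model too.

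The principal moves next, and moves alone on the exceptional event. His expected utility from cheap resources is at most $Q\,\mathbb E|T_\theta\cap G|+m/P=m/P^{14}+m/P$. So this is a sequential level in both models. □

### B. XOS and subadditive utilities

A *switch* is a player specified by a weight $w$, an integer $g$ and XOS functions $f_s$, called *programs*. For each program he draws a group $G_s$ consisting of $g$ independent uniform resources, its *entries*. His utility is

$$
\max_s\ \{w\,y(G_s)+f_s(y')\},
$$

where $y'$ is $y$ with all coordinates in his groups set to zero. This function is XOS.

**Example V.4.** Let $K$ be a large power of two, and put $q=2^K$, $m=q^{60}$ and $g=q^6$. Split $\mathcal M$ into equal districts indexed by the field with $q^3$ elements, whose elements we view as strings of $3K$ bits. For a pair $\theta=(\theta_0,\theta_1)$ of field elements and $1\le\ell\le K$, let $T_\ell(\theta)$ be the union of the districts $v$ for which $\theta_0+\theta_1v$ begins with $\ell$ zeros.

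The principal draws $\theta$ uniformly and has utility $a\cdot y$. Here $a_j=2^\ell$ for the largest $\ell$ with $j\in T_\ell(\theta)$, and $a_j=0$ if there is no such $\ell$. Hence $\omega\ge Km/2$. Besides the scavengers, the auxiliaries are as follows.

- Each resource $j$ has a pawn. He is active with probability $1/q$, and then has utility $2qy_j$.
- $\mathcal M$ is split into blocks of size $q^7$. Each block has a *relay*, which is a switch with weight $2q$ and one program $2qy_j$ for each $j$ in the block.
- For each $d=1,\dots,\log_2K$ there is a *crew* of $5K$ switches with weight $w_d=10\cdot2^{-d}m/(Kg)$. Each member has, for every pair $(\theta,\ell)$, the program
$$2^{\ell-d}\min\{n_\ell,\ y(T_\ell(\theta))\},\qquad n_\ell=2^{-\ell-d}m/K.$$

The expected sum of $U_i(\mathbf 1)$ over all auxiliaries is at most $m+2m+4m+55m=62m$. □

**Lemma V.2.** In Example V.4, for every $\pi$ there is an order, depending on the utilities, in which the principal's expected utility is at most $4m$.

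The proof is in the Appendix. The examples and the results of Section IV now give the main theorem.

**Theorem V.3.** Under Assumption II.1, the following hold as $m\to\infty$.

1. For submodular utilities, in both models, $\rho_m$ and $\sigma_m$ are $\Theta(1/\log\log m)$.
2. For unit-demand utilities, in the indivisible model, $\rho_m$ and $\sigma_m$ are $\Theta(1/\log^*m)$.
3. For gross substitutes, in the indivisible model, $\rho_m=\Theta(1/\log\log m)$.
4. For subadditive utilities in both models, and for XOS utilities in the indivisible model, $\rho_m$ and $\sigma_m$ are $\Theta(1/\log m)$.

*Proof.* The lower bounds follow from Theorems IV.3 and IV.7 and from $\rho_m\le\sigma_m$. For the upper bounds, we may pad an example with worthless resources to reach any larger $m$.

For parts 1–3, apply Lemma V.1 with $P_0=32$ and $m=P_K^2$. Take $P_{k+1}$ to be $P_k^{22}$, $2^{P_k^5}$ and $P_k^4$ respectively.

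For part 4, Lemma V.2 gives $\sigma_m\le132/K$ in the indivisible model. In the divisible model, replace each utility by its concave closure
$$\bar U(y)=\max\{\mathbb EU(Y) \mid Y\text{ random in }\{0,1\}^m,\ \mathbb EY=y\}.$$
This function is nondecreasing and piecewise linear. It is also subadditive: if $y=y'+y''$, assign each resource $j$ of $Y$ to the first part with probability $y'_j/y_j$. When the remaining capacities are integral, an optimal integral bundle stays optimal for $\bar U$. So the same sequential outcomes occur, and $\omega$ does not decrease. ∎

## VI. Conclusions

The reserve price proposed in [1] remains useful when utilities are independent and known only in distribution. It secures half of the expected optimal welfare when utilities are separable. Once players can substitute between resources, no constant fraction can be secured. The loss is of order $\log^*m$ for unit-demand, $\log\log m$ for submodular and $\log m$ for XOS utilities. By contrast, all three classes have the guarantee $1/2$ when the order of arrival is fixed in advance [5].

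We have not optimized the constants, which are large, and we have treated only fixed, anonymous, linear prices. For gross substitutes, our results place $\sigma_m$ between $\Omega(1/\log\log m)$ and $O(1/\log^*m)$, and we leave its order open.

## Appendix

### A. Proof of Lemma IV.5

Put $I=[R,R^{9/8})$, $h=Rb/2$, $\varepsilon=R^{-1/2}$ and $\beta=R^{-3/4}$. Note that $h(\mathcal M)\le2R\omega$.

Place each resource in $H$ or in $L$ by an independent fair coin. Set $\pi_j=h_j$ on $H$ and $\pi_j=\varepsilon h_j$ on $L$. The GNE $x$ may depend on these coins. Define

$$
\Lambda=\mathbb E\sum_{j\in H}h_j\sum_{(k,i):\,k\ne i}t^I_{kj}x_{ij}.
$$

The weights in range $I$ are at most $2R^{1/8}h_j$, so (4) gives $A\ge V(I)/4-R^{1/8}\Lambda$. It suffices to prove that $\Lambda\le24\,\omega R^{-1/4}$.

*Step 1: truncation.* For a bundle $y$, let

$$
\hat U_i(y)=\min_{y'\in X^m,\ y'\le y}\ \{U_i(y')+h\cdot(y-y')\}.
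$$

Then $0\le\hat U_i\le U_i$. For $y\le\bar y$ we have

$$
0\le\hat U_i(\bar y)-\hat U_i(y)\le h\cdot(\bar y-y).\tag{5}
$$

For the left inequality, replace a minimizer $y'$ for $\bar y$ by $y'\wedge y$. For the right one, reuse a minimizer for $y$. The function $\hat U_i$ is also submodular, because the join and meet of minimizers for two bundles are admissible for the join and meet of those bundles.

*Step 2: an exchange inequality.* Let $e\le x_i$ be a bundle supported on $H$, and let $d\le\mathbf 1-z$ be a bundle supported on $L$. We claim that

$$
h\cdot e\le\hat U_i(e+d)-\hat U_i(d)+\pi\cdot d.\tag{6}
$$

Let $e'+d'$ attain $\hat U_i(e+d)$, where $e'\le e$ and $d'\le d$. Player $i$ could switch to $x_i-e'+d'$. The equilibrium condition, monotonicity and diminishing returns give

$$
\begin{aligned}
h\cdot e'-\pi\cdot d'&\le U_i(x_i)-U_i(x_i-e'+d')\\
&\le U_i(x_i+d')-U_i(x_i-e'+d')\\
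&\le U_i(e'+d')-U_i(d').
\end{aligned}
$$

Since $\hat U_i(d)\le U_i(d')+h\cdot(d-d')$, we obtain
$$\hat U_i(e+d)-\hat U_i(d)\ge U_i(e'+d')-U_i(d')+h\cdot(e-e')\ge h\cdot e-\pi\cdot d'.$$
This proves (6).

*Step 3: a greedy allocation of a sample.* Fix a set $\mathcal B$ of players. Form $D\subseteq L$ by retaining each element with probability $2\beta$, using fresh coins. Unconditionally, the events $j\in D$ are independent of each other and of the utilities, and each has probability $\beta$.

Start with $d_i=0$ for $i\in\mathcal B$. For $j=1,\dots,m$ in turn, let $g_j$ be the largest increase of $\sum_{i\in\mathcal B}\hat U_i(d_i)$ that can be obtained by dividing resource $j$ among $\mathcal B$. Carry out this division if $j\in D$.

The number $g_j$ depends only on the utilities in $\mathcal B$ and on $D\cap\{1,\dots,j-1\}$. Hence, for the final bundles $d_i$,

$$
\beta\,\mathbb E\sum_jg_j=\mathbb E\sum_{j\in D}g_j=\mathbb E\sum_{i\in\mathcal B}\hat U_i(d_i)\le\omega.\tag{7}
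$$

*Step 4: the numbers $g_j$ bound the holdings of $\mathcal B$.* Write $z^{\mathcal B}=\sum_{i\in\mathcal B}x_i$. For $J\subseteq H$, let $e_i$ be the restriction of $x_i$ to $J$. Apply (6) to $e_i$ and $d_i\circ(\mathbf 1-z)$, and then use (5). This gives

$$
h\cdot e_i\le\hat U_i(e_i+d_i)-\hat U_i(d_i)+h\cdot(d_i\circ z)+\varepsilon\,h\cdot d_i.
$$

By submodularity, the difference on the right is at most the sum over $j\in J$ of the gain from adding $x_{ij}$ to player $i$'s greedy bundle at step $j$. Summed over $i\in\mathcal B$, the gains at step $j$ are at most $g_j$. Choosing $J=\{j\in H \mid h_jz_j^{\mathcal B}>g_j\}$, we get

$$
\sum_{j\in H}(h_jz_j^{\mathcal B}-g_j)^+\le\Delta:=\sum_{j\in D}h_j(z_j+\varepsilon).
$$

Given $L$, the sample $D$ is independent of $x$. Also $\varepsilon\sum_{j\in L}h_jz_j\le\pi\cdot z\le W^*$. Therefore

$$
\mathbb E\Delta\le2\beta\omega/\varepsilon+2\beta\varepsilon R\omega=4\omega R^{-1/4}.\tag{8}
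$$

*Step 5: independence.* Let $\tau_j=\sum_{k\notin\mathcal B}t^I_{kj}$. This variable is independent of $g_j$, and its mean is at most $1/R$ by (3). Its summands are independent and lie in $[0,1]$. Hence
$$\mathbb E(\tau_j-1)^+\le\mathbb E\sum_{k<k'}t^I_{kj}t^I_{k'j}\le\frac1{2R^2}.$$
Now
$$\tau_jh_jz_j^{\mathcal B}\le\tau_jg_j+(h_jz_j^{\mathcal B}-g_j)^++h_j(\tau_j-1)^+.$$
Summing over $j\in H$ and using (7) and (8), we find

$$
\mathbb E\sum_{j\in H}\tau_jh_jz_j^{\mathcal B}\le\frac{\omega}{\beta R}+4\omega R^{-1/4}+\frac\omega R\le6\omega R^{-1/4}.
$$

Finally, average over all subsets $\mathcal B$ of the players. Each pair $k\ne i$ has $k\notin\mathcal B$ and $i\in\mathcal B$ for a quarter of the subsets. So the left side averages to $\Lambda/4$. ∎

### B. Proof of Lemma IV.6

Choose $\pi_j\in[Rb_j/4,Rb_j/2]$ so that no possible utility gives two different resources the same payoff. This is possible because the supports are finite. At a GNE, each player then holds at most one resource.

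Call a claim *blocked* if another player holds the claimed resource. By (4) with $H=\mathcal M$, it suffices to show that the blocked claims in the given range have expected total weight $O(\omega R^{-1/4})$.

Fix $S\ge R$ and an integer power of two $c$, and let $\mathcal M_c=\{j \mid b_j=c\}$. A *claimant* is a player who claims a resource of $\mathcal M_c$ with weight in $[Sc,2Sc)$. Let $\xi_c$ be the expected number of blocked claimants.

Let $\nu_c(U)$ be the size of a largest matching of players to resources of $\mathcal M_c$ that they value at $Rc/4$ or more. Take such a matching for each $c$, and let each player keep only his match with the largest $c$. Since the $c$ are powers of two,

$$
\sum_cc\,\nu_c(U)\le8W^*/R.\tag{9}
$$

*Step 1: coupled rounds.* Each claimant is *marked* with probability $1/2$, independently. A player's *type* consists of $(U_k,t_k,a_k)$ and his mark.

Draw for each player a *background* type, conditioned on being unmarked. Let $U^0$ be the background utilities. In each of $n$ rounds, draw a fresh type for each player. He uses it if it is marked, and otherwise he uses his background type.

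Every round has the original distribution, and in each round the fixed worst GNE is played. The marked players of a round and their claims are independent of everything in the other rounds. Given the background, each player uses his background type with probability at least $1/2$. Hence $\mathbb E\nu_c(U^0)\le2\,\mathbb E\nu_c(U)$.

*Step 2: the harmonic count* (after [14]). Let $J$ be the set of resources of $\mathcal M_c$ that are held in some round, but never by a marked player.

Given any $r$ of the rounds, consider the resources of $J$ that are held in exactly one of them. Two such resources cannot have the same holder. If they did, he would have taken each while the other was free, with the same utility both times, and the choice of $\pi$ excludes this. So there are at most $\nu_c(U^0)$ such resources.

One of the $r$ rounds can therefore be dropped while losing at most $\nu_c(U^0)/r$ resources of $J$. Iterating from $r=n$ down to $r=1$ gives

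$$
|J|\le(1+\ln n)\,\nu_c(U^0).
$$

*Step 3: blocked claims make $J$ large.* The GNE does not depend on the marks. So in each round, the expected number of marked claims held by an unmarked player is at least $\xi_c/4$.

By (3), each resource receives at most $\mu=1/(2S)$ marked claims per round in expectation. Discard a marked claim if its resource has another marked claim in the same round, or is claimed or held by a marked player in another round.

The marked players of one round claim or hold at most $2\mu|\mathcal M_c|$ resources in expectation. By independence, the expected number of claims discarded in a round is at most
$$\mu^2|\mathcal M_c|+2(n-1)\mu^2|\mathcal M_c|\le\frac{n|\mathcal M_c|}{2S^2}.$$
The surviving marked claims that are held by unmarked players are distinct elements of $J$. Comparing with Step 2, we obtain

$$
\xi_c\le\frac{8(1+\ln n)}n\,\mathbb E\nu_c(U)+\frac{2n|\mathcal M_c|}{S^2}.
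$$

*Step 4: summation.* Take $n=\lceil S/\sqrt R\rceil$. By (9) and $b(\mathcal M)\le4\omega$,

$$
\sum_c2Sc\,\xi_c\le\frac{128\,S(1+\ln n)\,\omega}{nR}+\frac{16\,n\,\omega}S=O\big(\omega R^{-1/2}\log S\big).
$$

Sum over $S=R,2R,4R,\dots$ below $2^{R^{1/8}}$. There are at most $R^{1/8}$ terms, and each has $\log_2S\le R^{1/8}$. The total is $O(\omega R^{-1/4})$. ∎

### C. Proof of Lemma V.2

After the scavengers move, call $j$ *cheap* if $\pi_j\le q$, and let $\alpha m$ be the number of cheap resources. The principal takes only cheap resources. If $\alpha\le1/K$, he expects at most $K\alpha m\le m$.

Otherwise fix $d$ with $2^{-d}<\alpha\le2^{1-d}$. Only crew $d$ will be used. Let $G$ be the set of its entries, so that $|G|\le5K^2q^{12}\le q^{13}$. Write $T_\ell=T_\ell(\theta)$ for the principal's $\theta$, and put

$$
B_\ell=\{j\in T_\ell \mid 2^{\ell-d-1}\le\pi_j<2^{\ell-d}\}.
$$

*Steering a switch.* The *surplus* of a group is the sum of $(w-\pi_j)^+$ over its available resources. Suppose that all programs of a switch take values in $[0,\phi]$. Suppose also that the surplus of $G_s$ exceeds that of each of his other groups by more than $\phi$. Then he takes part of $G_s$, together with an optimal bundle for $f_s$ outside his groups. We have $\phi=2q$ for a relay and $\phi=4^{-d}m/K$ for a crew member.

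*A good event.* For large $K$, the following three statements hold together with probability at least $1-1/q$.

(a) We have $\sum_\ell2^\ell|B_\ell|\le3\cdot2^{-d}m$. At least $\alpha m/3$ cheap resources lie outside $T_1$. At least $\alpha m/(2q)$ cheap resources have an active pawn.

The first two quantities are sums of pairwise independent contributions of the districts. Their means are at most $\alpha m$ and exactly $\alpha m/2$, and their variances are at most $m^2/q^2$. The third quantity is binomial. By Chebyshev's inequality, (a) fails with probability $O(K^2/q^2)$.

(b) The entries of the crew lie in distinct blocks. These entries, and the at most $q^{26}$ entries of the relays of those blocks, are all distinct.

A union bound over pairs shows that (b) fails with probability $O(q^{-8})$.

(c) In each group of those relays, the sum of $(1-\pi_j/(2q))^+$ is within $q^4$ of its mean, and at least $q^5/(3K)$ entries are cheap with an active pawn. In each group of the crew, the sum of $(1-\pi_j/w_d)^+$ over entries that are not cheap is within $q^4$ of its mean, and at least $\alpha g/4$ entries are cheap and outside $T_1$.

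Given (a), Hoeffding's inequality bounds the failure probability of each of these conditions by $2e^{-2q^2}$.

*The order on the good event.* For each $\ell$, select the program $(\theta,\ell)$ for $\lfloor|B_\ell|/n_\ell\rfloor+2$ crew members. By (a), at most $5K$ members are needed. For each cheap entry $j$ of an unselected group of such a member, select the program $2qy_j$ for the relay of the block of $j$. The players then move in three stages.

1. Active pawns take their cheap resources in the unselected groups of these relays. By (c), the selected group of each relay then leads in surplus by at least $q^6/(3K)-4q^5>2q$.

2. These relays move. By (b) they do not disturb one another or the selected groups of the crew. They remove all cheap entries from the unselected groups of the chosen crew members.

3. The chosen crew members move, in increasing order of $\ell$. By induction, each takes only entries of his own selected group and cheap resources of $T_1$. So when a member moves, his selected group leads in surplus by at least
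$$\frac{w_d}2\cdot\frac{\alpha g}4-2w_dq^4\ \ge\ \frac{w_d\,\alpha g}{10}\ >\ \frac{4^{-d}m}K,$$
and he follows his selected program.

We claim that after the members with index $\ell$ have moved, no resource of $T_\ell\setminus G$ with price below $2^{\ell-d}$ remains. For $\ell=1$ this holds because all remaining prices exceed $1$.

For $\ell>1$, by induction, the resources of $T_\ell$ below that price which were available to these members lie in $B_\ell\cup G$. If one outside $G$ survived, each member would have taken $n_\ell$ resources of $T_\ell$ that are no more expensive. Together they would have taken at least $|B_\ell|+n_\ell>|B_\ell|+|G|$ of them, which is impossible. This proves the claim.

*The principal.* He moves next, followed by all remaining players. He takes $j\notin G$ only if $2^{-d}a_j\le\pi_j\le a_j$. For a cheap $j$ this allows at most $d+1$ values of $a_j$, and each value contributes at most $1$ in expectation. These resources therefore give him at most $(d+1)\alpha m\le2m$ in expectation.

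The set $G$ gives him at most $q^{14}\le m$. His utility never exceeds $qm$, so the complement of the good event contributes at most $m$. The total is at most $4m$. ∎

## References

[1] A. A. Kulkarni. The efficiency of generalized Nash and variational equilibria. arXiv:1908.00702, 2019.

[2] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.

[3] A. A. Kulkarni and U. V. Shanbhag. On the variational equilibrium as a refinement of the generalized Nash equilibrium. *Automatica* 48, 2012.

[4] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research* 29, 2004.

[5] M. Feldman, N. Gravin and B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015. arXiv:1411.4916.

[6] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12, 1984.

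[7] R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. *STOC*, 2012.

[8] P. Dütting, T. Kesselheim and B. Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. *FOCS*, 2020. arXiv:2004.09784.

[9] M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

[10] M.-F. Balcan, A. Blum and Y. Mansour. Item pricing for revenue maximization. *EC*, 2008.

[11] B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55, 2006.

[12] R. Kumar, B. Moseley, S. Vassilvitskii and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

[13] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[14] A. Asinowski, B. Keszegh and T. Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics* 339, 2016.

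[15] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49, 1994.

[17] *An optimal single-sample prophet inequality for XOS valuations.* arXiv:2612.38511, 2026.
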